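# Federated Validation: State Estimation, Optimal Rates, and Connections to Last-Iterate Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

To tune a federated method, a server must know how good its current model is. However, it meets only a few clients per round and cannot call earlier ones back. Khodak et al. tried discounted averages of past validation scores and saw no gain. We ask how much of the signal in past rounds *any* method can recover, and answer this up to constants for `FedAvg` on convex Lipschitz training losses. Suppose there are $\tau$ rounds of $B$ clients, each of which scores $k$ models. For $k=1$ the optimal mean squared error is $\Theta(1/\sqrt{\tau B})$, and a suitable discount factor attains it. For every $k\ge2$ it is
$$\Theta\Big(\frac{\log\tau}{\tau B}\Big(1+\frac{\log\tau}{k}\Big)\Big).$$
Thus one extra score per client is nearly as good as validating every model on every client. The extra score must be chosen with care: using the previous round's model, as recursive variance-reduction methods do, leaves the rate in $\tau$ at $\tau^{-1/2}$. Our method, `LagVal`, uses a checkpoint of random age. Its analysis rests on a term that last-iterate analyses of SGD discard. We also find the optimal rates for the elimination rounds of successive halving and for smooth non-convex training.

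## 1 Introduction

Federated learning (FL) trains a model across many devices that keep their own data [2]. Hyperparameter tuners such as the successive halving algorithm (SHA) [3] need the validation loss of partly trained models, and in FL this is hard to obtain [1, 4]. There are three obstacles:

1. **Clients leave.** A device is available for one round, so it never scores the models produced after its visit.
2. **The model moves.** Scores from earlier rounds concern earlier models, so averaging them trades noise for bias.
3. **Evaluations are scarce.** A device can download and score only a few models.

In the paper introducing `FedEx`, Khodak et al. [1] suggested *state estimation*, meaning the use of earlier rounds to sharpen the current measurement. They tested discounted averages with factors $0$, $0.5$ and $1$, found no significant difference, and turned to weight-sharing. We ask the question that this experiment leaves behind:

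> Without spending any rounds on validation alone, how accurately can a server know the validation loss of its current model?

A natural benchmark is the error $1/(\tau B)$ of scoring a model on all $\tau B$ clients of the run. We show that for convex training it can be reached up to logarithms, along the whole run and without delay. Table 1 gives the rates.

| Models scored by each client | Convex training | Smooth non-convex training ($B,k$ fixed) |
|---|---|---|
| any one model | $\Theta\big(1/\sqrt{\tau B}\big)$ | $\Theta(\tau^{-1/2})$ |
| the current and previous models | $\Omega\big(1/(B\sqrt\tau)\big)$ | not studied |
| any $k\ge2$ models | $\Theta\big(\frac{\log\tau}{\tau B}(1+\frac{\log\tau}k)\big)$ | $\Theta(\tau^{-3/4})$ |

*Table 1: Minimax mean squared error, averaged over rounds. The top-left entry assumes $B\le\tau$.*

In Section 2 we formalize the problem and find the limits of the existing baselines. In Section 3 we introduce `LagVal`, which cancels the bias of a moving average by having clients compare the current model with old ones. Section 4 contains the main theorem. Its key step is that convex training, although it may move a distance $\tau^{-1/2}$ in every round, moves only about $\sqrt{h/\tau}$ in a typical stretch of $h$ rounds. Section 5 treats SHA and non-convex training.

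**Related Work.** Kuo et al. [4] measure how evaluation noise harms federated tuning, and learning-curve models have been used to guide SHA outside of FL [5]. Progressive validation [6] estimates the average loss of past models. That suffices once the validation curve is flat, but a personalized loss, or any metric other than the training objective, need not flatten as the training loss does.

The closest estimator we know of is OEUVRE [7], which scores each new sample on the current and previous models. The same recursion underlies STORM [8] and dynamic trace estimation [9], where a tree-based version is also known [10]. These guarantees are stated in terms of the change between consecutive steps, which here gives error of order $\tau^{-1/2}$. We improve this to $\log^2\tau/\tau$, and show that no processing of consecutive-model scores could do so.

On the algorithmic side, `LagVal` is a multilevel Monte Carlo estimator [11, 12] built on the undecimated Haar transform. Squared logarithms are familiar from the critical case of that theory. Nested reference points appear in variance-reduced optimization [13, 14]. Asking each respondent about earlier periods goes back to rotation sampling in surveys [15], and a gap between one- and two-point feedback is well known in bandit optimization [16]. What we add is the displacement bound that puts convex training in the critical case, and matching lower bounds for all adaptive protocols.

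On the analytical side, we follow Shamir and Zhang [17] in using an earlier iterate as the comparator. They drop the resulting squared distance, whereas it is the quantity we need. Linear step-size decay is known to remove the logarithm from last-iterate optimization error [18, 19], and we find that it does the same for validation error. Our lower bounds use the hard function of Nemirovski and Yudin [20], Assouad's method [21], and the van Trees inequality [22]. As in [23], we apply the last of these with a limit on the information in each client's message.

## 2 Federated State Estimation

This section defines the estimation problem and analyzes two baselines.

**Training and Validation.** In each round $t=1,\dots,\tau$, the server meets $B$ clients $z_{t1},\dots,z_{tB}$ drawn independently from an unknown population. A client has training losses $f_1,\dots,f_m$, for some $m\ge1$, and a validation loss $\ell(\cdot\,;z)$. Models lie in a closed convex set $\mathcal W\subset\mathbb R^d$. We write
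$$F(w)=\mathbb E\,\frac1m\sum_{l=1}^mf_l(w),\qquad L(w)=\mathbb E\,\ell(w;z).$$

In `FedAvg`, each client starts from $w_t$ and takes one projected subgradient step of size $\eta_t/m$ on each training loss. The server averages the results to get $w_{t+1}$. Unless stated otherwise, $\eta_t=\eta=\tau^{-1/2}$ and $\tau\ge256$. A client's training and validation losses may be dependent.

With scale parameters normalized to one, we assume throughout:

- **(V)** For all $w,w'\in\mathcal W$, $\ \mathbb E\,\ell(w;z)^2\le1$ and $\mathbb E\,(\ell(w;z)-\ell(w';z))^2\le\|w-w'\|^2$.

This covers all 1-Lipschitz losses with values in $[0,1]$, convex or not. It also covers the personalized objective of [1], in which such a loss is measured after fine-tuning, provided that fine-tuning is non-expansive. Gradient steps of size at most $2/\beta$ on $\beta$-smooth convex losses have this property [24].

We consider two kinds of training problem:

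- **(C)** The training losses are convex and 1-Lipschitz, and $F$ has a minimizer $w^*$ over $\mathcal W$ with $\|w_1-w^*\|\le1$.
- **(S)** $\mathcal W=\mathbb R^d$, the training losses and their gradients are 1-Lipschitz, and $F(w_1)-\inf F\le1$.

Some of our results hold for *any training algorithm*, by which we mean only that $w_t$ is determined before the clients of round $t$ are drawn. These results are stated in terms of the total squared displacement at lag $h$:
$$\mathcal D(h)=\sum_{s=1}^{\tau-h}\mathbb E\|w_{s+h}-w_s\|^2 .$$

**Protocols.** In a *$k$-model protocol*, the server starts each round by choosing at most $k$ points of $\mathcal W$ for each client. The choice may be random and may depend on everything seen in earlier rounds. Each client returns its validation loss at those points, together with its trained model. The server then announces an estimate $\hat L_t$. We measure the round-averaged error
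$$\bar{\mathbf E}_\tau=\frac1\tau\sum_{t=1}^\tau\mathbb E\big(\hat L_t-L(w_t)\big)^2 .$$

Our upper bounds hold for all $d$, $\mathcal W$ and $m$. A lower bound on the *minimax error* means that for some $d$ and $\mathcal W$, every protocol has at least that error on some population satisfying the assumptions.

**Baselines.** Let $X_t=\frac1B\sum_i\ell(w_t;z_{ti})$. The estimator tested in [1] is the discounted average
$$\hat L_t=\frac{\sum_{h=0}^{t-1}\gamma^hX_{t-h}}{\sum_{h=0}^{t-1}\gamma^h}.\tag{1}$$

**Proposition 2.1.** *Let $H\ge1$ and $\gamma=1-1/H$. For any training algorithm, the estimator (1) satisfies*
$$\bar{\mathbf E}_\tau\le\frac4B\Big(\frac1H+\frac{1+\ln\tau}\tau\Big)+\frac4\tau\sum_{h=1}^{\tau-1}\gamma^h\Big(\frac1h+\frac1H\Big)\mathcal D(h).$$

For fixed $B$, none of the three factors tried in [1] has vanishing worst-case error. Factors $0$ and $0.5$ put at least half of the weight on one noisy round, while factor $1$ has constant bias when $L(w_t)$ drifts linearly. Section 4 shows that the right choice is $\gamma=1-\sqrt{B/\tau}$.

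The second baseline is the recursion $\hat L_t=X_t+\gamma(\hat L_{t-1}-X_t')$ of [7, 8, 9], where $X'_t$ is the mean score of $w_{t-1}$ on the clients of round $t$. Both baselines are limited by the data they collect, however it is processed.

**Theorem 2.2.** *Assume (C).*

1. *If $B\le\tau$, the minimax error of 1-model protocols is $\Omega(1/\sqrt{\tau B})$.*
2. *The minimax error of protocols whose round-$t$ clients score only $w_t$ and $w_{t-1}$ is $\Omega(1/(B\sqrt\tau))$.*

*Both bounds hold even if all estimates are announced after round $\tau$.*

## 3 Lagged Checkpoints for Federated Validation

We now describe a protocol that avoids both lower bounds.

**Moving Averages and Their Bias.** Let $A_j(t)$ be the mean of $L(w_s)$ over the $2^j$ rounds ending at $t$, so that $A_0(t)=L(w_t)$. Telescoping the differences $A_j(t)-A_{j+1}(t)$ gives, whenever $2^J\le t$,
$$L(w_t)=A_J(t)+\sum_{j=0}^{J-1}\frac1{2^{j+1}}\sum_{s=t-2^j+1}^t\big(L(w_s)-L(w_{s-2^j})\big).\tag{2}$$

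Both models in the term indexed by $s$ exist at round $s$, so one client of that round can estimate their difference. Short lags give differences of small variance because the two models are close. Long lags give noisier differences, but (2) averages these over more rounds.

**The `LagVal` Method.** We estimate every term of (2), assigning the lags to clients at random.

> **Algorithm 1: `LagVal`**
>
> **Input:** a depth $J\le\log_2\tau$, and a distribution over sets $S\subset\{0,\dots,J-1\}$ of size at most $k-1$ with $p_j=\Pr(j\in S)>0$.
>
> **For** round $t=1,\dots,\tau$:
> 1. Draw an independent set $S_{ti}$ for each client $i$.
> 2. Have client $i$ score $w_t$, and also $w_{t-2^j}$ for each $j\in S_{ti}$ with $2^j<t$.
> 3. For each $j<J$ with $2^j<t$, set
> $$Y_{t,j}=\frac1{Bp_j}\sum_{i:\,j\in S_{ti}}\big(\ell(w_t;z_{ti})-\ell(w_{t-2^j};z_{ti})\big).$$
> 4. With $J_t=\min\{J,\lfloor\log_2t\rfloor\}$, announce
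> $$\hat L_t=\frac1{2^{J_t}}\sum_{s=t-2^{J_t}+1}^tX_s+\sum_{j<J_t}\frac1{2^{j+1}}\sum_{s=t-2^j+1}^tY_{s,j}.$$

The *default setting* takes $J=\lfloor\log_2\tau\rfloor$ and a uniformly random set of size $\min\{k-1,J\}$. It needs no knowledge of the noise level, the Lipschitz constant or the step-size, so it adds nothing to be tuned.

**Theorem 3.1.** *For any training algorithm, `LagVal` satisfies $\mathbb E[\hat L_t-L(w_t)]=0$ for every $t$, and*
$$\bar{\mathbf E}_\tau\le\frac4B\Big(\frac1{2^J}+\frac{1+\ln\tau}\tau+\frac1\tau\sum_{j<J}\frac{\mathcal D(2^j)}{2^jp_j}\Big).$$

**Limitations of `LagVal`.** The server must store its past models. With $k=2$, each client downloads and scores one extra model, which for a personalized loss means a second fine-tuning run. The client population must also stay the same over time.

## 4 Theoretical Analysis for Convex Training

A single round moves the model by at most $\eta$, which gives only $\mathcal D(h)\le h^2$. With that bound, Theorem 3.1 would not improve on $\tau^{-1/2}$. Convexity saves a factor of $h$.

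**Lemma 4.1.** *Under (C), `FedAvg` with any constant step-size $\eta$ satisfies $\mathcal D(h)\le h(1+\tau\eta^2)$ for all $h<\tau$. In particular, $\mathcal D(h)\le2h$ when $\eta=\tau^{-1/2}$.*

In other words, on average over the run, the model spreads no faster than a random walk. The reason is that travelling further from $w_s$ requires a decrease in training loss relative to $w_s$, and these decreases telescope when summed over $s$. Every lag then contributes at most the same amount in Theorem 3.1, which leads to our main result.

**Theorem 4.2.** *Assume (C). Up to absolute constant factors, the minimax error of $k$-model protocols is*
$$\frac1{\sqrt{\tau B}}\quad\text{for }k=1\text{ and }B\le\tau,\qquad\qquad\frac{\log\tau}{\tau B}\Big(1+\frac{\log\tau}k\Big)\quad\text{for }k\ge2 .$$
*The first rate is attained by (1) with $\gamma=1-\sqrt{B/\tau}$, and the second by `LagVal` in its default setting.*

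So a second model nearly squares the error, further models help in proportion to their number up to $k\approx\log\tau$, and beyond that they do not help. The logarithms are not caused by the lack of data at the start of training: the proof for $k\ge2$ counts only the errors made in roughly the second half of the run.

The proof is in the appendix. For the lower bound, we arrange that training reveals one new direction per round. The usefulness of a client's reply to all later estimates is then described by the Hilbert matrix $(1/(x+y+1))_{x,y\ge0}$. A reply with $k$ scores captures a rank-$k$ projection of this matrix. Its operator norm is at most $\pi$ and its squared Frobenius norm is logarithmic, which yields the two regimes in $k$.

## 5 Elimination Rounds and Non-Convex Training

**Successive Halving.** SHA needs estimates only at elimination rounds, which are known in advance. Let $\tau$ be such a round. One could freeze the model and validate it for $\tau$ further rounds, but this doubles the number of rounds. Instead, we let the time remaining determine the lag.

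Count backwards by writing $w_{(u)}=w_{\tau+1-u}$ and $X_{(u)}=X_{\tau+1-u}$. Let $j(u)=\lfloor\log_2u\rfloor$, and let $J$ be the largest integer with $2^{J+1}-1\le\tau$. For $u<2^J$, each client of round $\tau+1-u$ scores $w_{(u)}$ and one of $w_{(2u)},w_{(2u+1)}$, chosen by a fair coin. Let $Y_{(u)}$ be the mean over these clients of the first score minus the second, and set
$$\hat L=\frac1{2^J}\sum_{u=2^J}^{2^{J+1}-1}X_{(u)}+\sum_{u=1}^{2^J-1}\frac{Y_{(u)}}{2^{j(u)}}.\tag{3}$$
Second models are used only after round $\tau/2$, so elimination times that at least double do not compete for them. The error of (3) is governed by
$$\mathcal K=\sum_{h=1}^{\tau-1}\frac{\mathbb E\|w_\tau-w_{\tau-h}\|^2}{h^2}.$$

**Theorem 5.1.** *For any training algorithm, the estimator (3) satisfies $\mathbb E(\hat L-L(w_\tau))^2\le(4/\tau+24\mathcal K)/B$. Under (C), the following also hold.*

1. *If $\eta_t=\tau^{-1/2}$, then $\mathcal K\le(5+\ln\tau)/\tau$. The resulting error $O(\log\tau/(\tau B))$ is minimax optimal for every $k\ge2$.*
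2. *If $\eta_t=(\tau-t)\tau^{-3/2}$, then $\mathcal K\le5/(3\tau)$, so the error is at most $44/(\tau B)$.*

With linear decay, the server therefore matches the benchmark $1/(\tau B)$ up to a constant. Since it observes the distances between its own models, it can also attach a confidence interval to each elimination decision.

**Corollary 5.2.** *Suppose that every $\ell(\cdot\,;z)$ is 1-Lipschitz with values in $[0,1]$, and let*
$$\hat V=\frac1B\Big(2^{-J}+\sum_{u<2^J}4^{-j(u)}\max_{u'\in\{2u,2u+1\}}\|w_{(u)}-w_{(u')}\|^2\Big).$$
*For any training algorithm, $\mathbb E\hat V\le(4/\tau+48\mathcal K)/B$, and with probability at least $1-\delta$,*
$$|\hat L-L(w_\tau)|\le\sqrt{\hat V\ln(\tau B\hat V/\delta^2)} .$$

**Non-Convex Training.** Under (S) the model can drift steadily for the whole run, so Lemma 4.1 fails. A second model still gives a polynomial improvement.

**Theorem 5.3.** *Assume (S), and fix $B$ and $k$. The minimax error is $\Theta(\tau^{-1/2})$ for $k=1$ and $\Theta(\tau^{-3/4})$ for $k\ge2$. These rates are attained by (1) and by `LagVal`, respectively.*

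## 6 Conclusion

We determined how accurately a federated server can track its current validation loss. When clients score one model, a well-chosen discounted average is optimal. When they also score one old checkpoint, the error under convex training falls to within logarithmic factors of full validation, and those factors are necessary.

These are worst-case results, and we have not tested their effect on SHA empirically. Our hard populations use Gaussian validation noise and one local step, so the logarithms might differ for bounded losses or for a prescribed large $m$. It also remains open whether Lemma 4.1 has an analogue for step-sizes that adapt during training, as they do in `FedEx`.

## A Proofs for the Baselines

Throughout the appendix, $\tilde X_s=X_s-L(w_s)$. This has mean zero given the history before round $s$, and $\mathbb E\tilde X_s^2\le1/B$. By (V) and Jensen's inequality, $L$ is 1-Lipschitz.

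### A.1 Proof of Proposition 2.1

Let $Z_t=\sum_{h<t}\gamma^h$. Then $Z_t\ge H(1-e^{-t/H})\ge\frac12\min\{t,H\}$, so $1/Z_t\le2(1/t+1/H)$. The error at round $t$ is
$$\sum_{h<t}\frac{\gamma^h}{Z_t}\tilde X_{t-h}+\sum_{h<t}\frac{\gamma^h}{Z_t}\big(L(w_{t-h})-L(w_t)\big).$$
The first sum has orthogonal terms, so its second moment is at most $1/(BZ_t)$. By Jensen's inequality and $h<t$, the second moment of the second sum is at most
$$\sum_{1\le h<t}2\gamma^h\Big(\frac1h+\frac1H\Big)\mathbb E\|w_t-w_{t-h}\|^2 .$$
Apply $(x+y)^2\le2x^2+2y^2$ and average over $t$. ∎

### A.2 A Hard Training Problem

Let $\mathcal W$ be the unit ball, $w_1=0$ and $m=1$. For orthonormal vectors $u_1,\dots,u_\tau$, give every client the training loss
$$f(w)=\max_{s\le\tau}\big(-\langle u_s,w\rangle-s\eta/\tau\big).$$
This satisfies (C). At the point $\eta\sum_{s<t}u_s$, the pieces with $s<t$ are below $-\eta$, and those with $s\ge t$ equal $-s\eta/\tau\ge-\eta$. The unique maximal piece is therefore $s=t$. By induction, no projection is ever active and
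$$w_t=\eta\sum_{s<t}u_s,\qquad\|w_t-w_s\|^2=|t-s|/\tau.\tag{4}$$

### A.3 A Form of Assouad's Lemma

For an integer $1\le h\le\tau/4$, let $N=\lfloor\tau/(4h)\rfloor\ge\tau/(8h)$ and $c_a=(4a-2)h$ for $a=1,\dots,N$.

**Lemma A.1.** *Consider populations indexed by $\sigma\in\{\pm1\}^N$, in which all clients have the same fixed training loss. Suppose that $L=\sum_a\sigma_a\psi_a$, where along the training path*
$$\psi_a(w_t)=\beta\,(1-|t-c_a|/h)_+ .$$
*For a given request to a client, let $\mathrm{KL}_a$ be the divergence between the laws of its reply under $\sigma$ and under $\sigma$ with coordinate $a$ flipped. If $\sum_a\mathrm{KL}_a\le1/(16hB)$ for every $\sigma$ and every permitted request, then every protocol has $\bar{\mathbf E}_\tau\ge\beta^2/48$ for some $\sigma$. This holds even if the estimates are announced after round $\tau$.*

*Proof.* Let $\sigma$ be uniform. By the chain rule, the divergences between full transcripts, summed over the $N$ flips, total at most $\tau/(16h)\le N/2$. By Pinsker's and Jensen's inequalities, the average total variation distance across a flip is at most $1/2$. So any guess of $\sigma$ is wrong in at least $N/4$ coordinates in expectation.

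Guess $\sigma_a$ according to which of $\pm\psi_a$ is closer in squared error to the estimates on the rounds with $|t-c_a|<h$. These sets of rounds are disjoint. A wrong guess forces a squared error there of at least $\sum_t\psi_a(w_t)^2\ge\frac23\beta^2h$. Averaged over $\sigma$, the total error is thus at least $\frac N4\cdot\frac23\beta^2h\ge\tau\beta^2/48$. ∎

### A.4 Proof of Theorem 2.2

Use the path (4) with fixed $u_s$. For $r=\sqrt{h/\tau}$ and $\epsilon\le1/2$, let
$$\psi_a(w)=\frac\epsilon{2r}\big(r^2-\|w-w_{c_a}\|^2\big)_+,\qquad\ell(w;z)=\sum_a\sigma_a\psi_a(w)+\frac{\xi_0+\langle\xi,w\rangle}2,$$
where $z=(\xi_0,\xi)$ is standard Gaussian. The centers are at least $2r$ apart, so at most one $\psi_a$ is nonzero at any point. Hence $L$ is $\epsilon$-Lipschitz and bounded by $\beta=\epsilon r/2$, and (V) holds. By (4), the $\psi_a$ have the shape required by Lemma A.1, with $\beta^2=\epsilon^2h/(4\tau)$.

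*Part 1.* One score has noise variance at least $1/4$. Its mean is affected by at most one flip, which changes it by at most $2\beta$. So $\sum_a\mathrm{KL}_a\le8\beta^2=2\epsilon^2h/\tau$. Lemma A.1 applies with $h=\lfloor\sqrt{\tau/B}\rfloor$ and $\epsilon=1/6$, and $\beta^2=\Omega(1/\sqrt{\tau B})$.

*Part 2.* A reply is equivalent to the score of $w_{t-1}$ together with the difference of the two scores. These have independent noise, since $w_t-w_{t-1}$ is orthogonal to $w_{t-1}$. The difference has noise variance $1/(4\tau)$. Its mean is affected by at most one flip, which changes it by at most $2\beta/h$. For $h=\lfloor\sqrt\tau\rfloor$ this gives
$$\sum_a\mathrm{KL}_a\le8\beta^2(1+\tau/h^2)\le4\epsilon^2/h.$$
Lemma A.1 applies with $\epsilon=1/(8\sqrt B)$, and $\beta^2=\Omega(1/(B\sqrt\tau))$. ∎

## B Proof of Theorem 3.1

Let $\tilde Y_{s,j}=Y_{s,j}-(L(w_s)-L(w_{s-2^j}))$. Given the history before round $s$, this is an average of $B$ independent centered terms. By (V),
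$$\mathbb E\tilde Y_{s,j}^2\le\frac{\mathbb E\|w_s-w_{s-2^j}\|^2}{Bp_j}.$$
Subtracting (2), with $J_t$ in place of $J$, from the estimate gives $\hat L_t-L(w_t)=M_t+M_t'$, where
$$M_t=2^{-J_t}\sum_{s=t-2^{J_t}+1}^t\tilde X_s,\qquad M_t'=\sum_{s\le t}\ \sum_{j<J_t:\ 2^j\ge t-s+1}2^{-j-1}\tilde Y_{s,j}.$$
Both are sums of martingale differences in $s$, so they have mean zero and their terms for different $s$ are orthogonal. In particular,
$$\mathbb EM_t^2\le\frac{2^{-J_t}}B\le\frac1B\Big(2^{-J}+\frac2t\Big).$$

For $M_t'$, fix $s$ and put $u=t-s+1$. Since $\sum_{j:2^j\ge u}(u/2^j)^{1/2}\le7/2$, Cauchy–Schwarz bounds the square of the inner sum by
$$\frac72\sum_{j<J_t:\ 2^j\ge u}\Big(\frac{2^j}u\Big)^{1/2}4^{-j-1}\,\tilde Y_{s,j}^2 .$$
Now sum over $t$. A given pair $(s,j)$ occurs only for $1\le u\le2^j$, and $\sum_{u\le2^j}(2^j/u)^{1/2}\le2^{j+1}$. Therefore
$$\sum_t\mathbb EM_t'^2\le\frac74\sum_{j<J}2^{-j}\sum_{s>2^j}\mathbb E\tilde Y_{s,j}^2\le\frac7{4B}\sum_{j<J}\frac{\mathcal D(2^j)}{2^jp_j}.$$
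The theorem follows from $(M_t+M_t')^2\le2M_t^2+2M_t'^2$. ∎

## C Proofs for Convex Training

### C.1 Proof of Lemma 4.1

We start with the usual incremental subgradient inequality [25]. Let $x_0=w_t,x_1,\dots,x_m$ be a client's iterates, and let $v\in\mathcal W$. Each step satisfies
$$\|x_l-v\|^2\le\|x_{l-1}-v\|^2-\frac{2\eta_t}m\big(f_l(x_{l-1})-f_l(v)\big)+\frac{\eta_t^2}{m^2},$$
and $f_l(x_{l-1})\ge f_l(w_t)-(l-1)\eta_t/m$. Sum over $l$, and average over clients using convexity of the squared norm. For any $v$ determined before round $t$, this gives
$$\mathbb E\|w_{t+1}-v\|^2\le\mathbb E\|w_t-v\|^2-2\eta_t\,\mathbb E[F(w_t)-F(v)]+\eta_t^2 .$$

Let $\Delta_t=\mathbb EF(w_t)-F(w^*)\ge0$. Summing over rounds, first with $v=w^*$ and then with $v=w_s$, yields
$$2\sum_{r=1}^i\eta_r\Delta_r\le1+\sum_{r=1}^i\eta_r^2,\tag{5}$$
$$\mathbb E\|w_t-w_s\|^2\le\sum_{r=s}^{t-1}\big(2\eta_r(\Delta_s-\Delta_r)+\eta_r^2\big)\qquad(s<t).\tag{6}$$

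Take a constant step-size, put $t=s+h$ in (6), and sum over $s\le\tau-h$. For each $0\le i<h$, telescoping and nonnegativity give $\sum_{s\le\tau-h}(\Delta_s-\Delta_{s+i})\le\sum_{s\le i}\Delta_s$. By (5),
$$\mathcal D(h)\le\sum_{i<h}(1+i\eta^2)+(\tau-h)h\eta^2\le h(1+\tau\eta^2).\qquad∎$$

### C.2 Proof of Theorem 4.2: Upper Bounds

For $k=1$, substitute $\mathcal D(h)\le2h$ in Proposition 2.1. The last term is at most $\frac8\tau\sum_{h\ge1}\gamma^h(1+h/H)\le16H/\tau$. Taking $H=\sqrt{\tau/B}$ gives $O(1/\sqrt{\tau B})$, which Theorem 2.2 matches.

For $k\ge2$, the default setting has $p_j=\min\{1,(k-1)/J\}$ and $2^{-J}\le2/\tau$. Theorem 3.1 gives
$$\bar{\mathbf E}_\tau\le\frac4{\tau B}\Big(3+\ln\tau+2J\max\Big\{1,\frac J{k-1}\Big\}\Big).\qquad∎$$

### C.3 Proof of Theorem 4.2: Lower Bound for $k\ge2$

We bound the average error over a random population. Write $\mathcal H_n=\sum_{l\le n}1/l$.

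**The population.** Let $d=\tau+\tau^4Bk$. Use the training problem of Appendix A.2, with $u_1,\dots,u_\tau$ a uniformly random sequence of distinct standard basis vectors.

Let $n=\lfloor\sqrt{\tau-1}\rfloor$. For $a\le n$, call $\{(a-1)n+1,\dots,an\}$ *block $a$*. Let $Q\in\mathbb R^{d\times n}$ have the orthonormal columns $n^{-1/2}\sum_{s\in\text{block }a}u_s$. Independently of the $u_s$, draw $\theta\in\mathbb R^n$ with independent coordinates of density $\sqrt n\cos^2(\pi\sqrt n\,x/2)$ on $|x|\le n^{-1/2}$. This density has Fisher information $\pi^2n$. The validation losses are
$$\ell(w;z)=\tfrac12\langle z,w\rangle,\qquad z\sim\mathcal N(Q\theta,I_d).$$
Since $\|\theta\|\le1$, (V) holds. The scores from client $(s,i)$ are equivalent to $P_{si}z_{si}$, where $P_{si}$ is the orthogonal projection onto the span of the requested points. It has rank at most $k$.

**Step 1: future directions are hidden.** Let $W_{si}=\sum_{r\ge s}\|P_{si}u_r\|^2$. By Cauchy–Schwarz, every $x\in\operatorname{span}(u_s,\dots,u_\tau)$ with $\|x\|\le1$ satisfies $\|P_{si}x\|^2\le\min\{1,W_{si}\}$. We claim that
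$$\mathbb E\min\{1,W_{si}\}\le1/\tau.\tag{7}$$

Consider a modified experiment in which the mean of each $z_{si}$ is replaced by its projection onto $\operatorname{span}(u_1,\dots,u_{s-1})$. There, $P_{si}$ is a function of $\theta$, the vectors $u_1,\dots,u_{s-1}$, the server's randomness and the earlier Gaussian noise. Given these, each $u_r$ with $r\ge s$ is uniform over at least $d-\tau$ basis vectors. Since $\operatorname{tr}P_{si}\le k$, the modified experiment has
$$\mathbb EW_{si}\le\frac{\tau k}{d-\tau}=\frac1{\tau^3B}.$$

Compare the joint laws of $\theta$, the $u_s$ and the transcript in the two experiments. By the chain rule, the divergence of the modified law from the true one is at most $\frac12\sum_{s,i}\mathbb EW_{si}\le1/(2\tau^2)$, with expectations in the modified experiment. By Pinsker's inequality, the total variation distance is at most $1/(2\tau)$. This proves (7).

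**Step 2: the van Trees inequality.** We use the following form [22]. Let $p$ be the joint density of $\theta$ and the data, with the prior above and a smooth likelihood of finite Fisher information. For fixed vectors $v,g$ and any estimator $\hat\psi$,
$$\mathbb E(\hat\psi-\langle v,\theta\rangle)^2\ge\frac{\langle v,g\rangle^2}{\mathbb E\langle g,\nabla_\theta\log p\rangle^2}.$$
Indeed, integration by parts gives $\mathbb E[(\hat\psi-\langle v,\theta\rangle)\langle g,\nabla_\theta\log p\rangle]=\langle v,g\rangle$, and Cauchy–Schwarz does the rest.

Take the data to be all the $u_s$, the server's randomness and the replies up to round $t$. The likelihood contributes the martingale $\sum_{s\le t}\sum_i\langle P_{si}Qg,z_{si}-Q\theta\rangle$ to $\langle g,\nabla_\theta\log p\rangle$. The denominator is therefore
$$I_t(g)=\pi^2n\|g\|^2+\sum_{s\le t}\sum_{i\le B}\mathbb E\|P_{si}Qg\|^2 .$$

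For $c\le n+1$, define $g_c\in\mathbb R^n$ by $g_c(a)=1/(c-a+1)$ for $a<c$ and $g_c(a)=0$ otherwise. Then $\|g_c\|\le1$. By (4), $L(w_t)=\langle v_t,\theta\rangle$ for a deterministic vector $v_t$. If $t>(c-1)n$, then $v_t(a)=\eta\sqrt n/2$ for all $a<c$. Hence
$$\mathbb E(\hat L_t-L(w_t))^2\ge\frac{n(\mathcal H_c-1)^2}{4\tau\,I_t(g_c)}\qquad\text{for }t>(c-1)n.\tag{8}$$

**Step 3: the information in one reply.** Fix a client $(s,i)$ with $s$ in block $e$. Let $g_c^{\le e}$ be $g_c$ with the coordinates above $e$ set to zero. The vector $Q(g_c-g_c^{\le e})$ has norm at most one and lies in the span of future directions. So by Step 1,
$$\mathbb E\|P_{si}Qg_c\|^2\le2\,\mathbb E\|P_{si}Qg_c^{\le e}\|^2+2/\tau.\tag{9}$$

Let $\mathbf M$ be the matrix with columns $g_c^{\le e}$ for $c=e,\dots,n$. In terms of $x=e-a\ge0$ and $y=c-e\ge0$, its entries lie between $0$ and $1/(x+y+1)$, and $x+y+1\le n$. Hilbert's inequality [26] states that the matrix $(1/(x+y+1))_{x,y\ge0}$ has operator norm at most $\pi$. Thus $\|\mathbf M\|_{\rm op}\le\pi$. Summing along antidiagonals gives $\|\mathbf M\|_F^2\le\mathcal H_n$. Since $P_{si}Q\mathbf M$ has rank at most $k$,
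$$\sum_{c=e}^n\|P_{si}Qg_c^{\le e}\|^2=\|P_{si}Q\mathbf M\|_F^2\le\kappa,\qquad\text{where }\kappa=\min\{\pi^2k,\mathcal H_n\}.$$

**Step 4: summation.** Write $I_c^*=I_{cn}(g_c)$. Summing (9) over $c$ and over the $n^2B$ clients in the blocks gives
$$\sum_{c=1}^nI_c^*\le\pi^2n^2+2n^2B\kappa+2nB\le14n^2B\kappa .$$
By Cauchy–Schwarz, $\sum_{n/2<c\le n}1/I_c^*\ge(n/2)^2/(14n^2B\kappa)=1/(56B\kappa)$. For each of the $n$ rounds $t$ of block $c$ we have $I_t(g_c)\le I_c^*$. Applying (8) to the blocks with $c>n/2$ gives
$$\bar{\mathbf E}_\tau\ge\frac{n^2(\mathcal H_{\lceil n/2\rceil}-1)^2}{224\,\tau^2B\kappa}=\Omega\Big(\frac{\log^2\tau}{\tau B\min\{k,\log\tau\}}\Big).$$
This is the claimed rate. It holds on average over the population, and hence for some fixed population. ∎

## D Proofs for Elimination Rounds

### D.1 Proof of Theorem 5.1

**The error bound.** Let $\bar L_j$ be the mean of $L(w_{(u)})$ over $2^j\le u<2^{j+1}$. Replace each term of (3) by its conditional mean given the earlier rounds. The result is $\bar L_J+\sum_{j<J}(\bar L_j-\bar L_{j+1})=L(w_\tau)$. So the error is a sum of martingale differences, one for each round used.

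The first sum in (3) contributes variance at most $2^{-J}/B\le4/(\tau B)$. For the second, let $D_u=\mathbb E\|w_\tau-w_{(u)}\|^2$. We have $2^{-j(u)}\le2/(u+1)$, and $u'+1\le2(u+1)$ for $u'\in\{2u,2u+1\}$. By (V), $B$ times its contribution is at most
$$\sum_{u<2^J}\frac{4^{-j(u)}}2\sum_{u'\in\{2u,2u+1\}}\mathbb E\|w_{(u)}-w_{(u')}\|^2\le\sum_{u<2^J}\frac{4(2D_u+D_{2u}+D_{2u+1})}{(u+1)^2}\le24\sum_{u\le\tau}\frac{D_u}{(u+1)^2}\le24\mathcal K.\tag{10}$$

**The bounds on $\mathcal K$.** For $1\le h<\tau$, put $d_h=\mathbb E\|w_\tau-w_{\tau-h}\|^2$ and
$$\Lambda_h=\sum_{i=1}^h\eta_{\tau-i},\qquad\Gamma_h=\sum_{i=1}^h\eta_{\tau-i}^2,\qquad S_h=\frac1{\Lambda_h}\sum_{i=1}^h\eta_{\tau-i}\Delta_{\tau-i}\ge0 .$$
By (6), $d_h\le2\Lambda_h(\Delta_{\tau-h}-S_h)+\Gamma_h$, and in particular $d_1\le\Gamma_1$. For $h\ge2$ we have the identity $\eta_{\tau-h}(\Delta_{\tau-h}-S_h)=\Lambda_{h-1}(S_h-S_{h-1})$. Together with (5), this gives
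$$d_h\le\frac{2\Lambda_h\Lambda_{h-1}}{\eta_{\tau-h}}(S_h-S_{h-1})+\Gamma_h,\qquad\qquad2\Lambda_{\tau-1}S_{\tau-1}\le1+\Gamma_{\tau-1}.\tag{11}$$

For the constant step-size, (11) reads $d_h\le2\eta h(h-1)(S_h-S_{h-1})+h\eta^2$. Divide by $h(h-1)$ and telescope:
$$\mathcal K\le\eta^2+2\eta S_{\tau-1}+\eta^2(1+\ln\tau)\le\frac1{\tau-1}+\frac{3+\ln\tau}\tau\le\frac{5+\ln\tau}\tau .$$

For linear decay, let $\alpha=\tau^{-3/2}$, so that $\eta_{\tau-h}=\alpha h$. For $h\ge2$ we have $\Gamma_h\le\alpha^2(h^3-h)$, and so
$$d_h\le(h^3-h)\Big(\frac\alpha2(S_h-S_{h-1})+\alpha^2\Big).$$
Also $\Gamma_{\tau-1}\le1/3$, so $\alpha S_{\tau-1}\le4/(3\tau(\tau-1))$. Dividing by $h^3-h$ and telescoping gives
$$\mathcal K\le(\tau-1)\sum_h\frac{d_h}{h^3}\le(\tau-1)\Big(\frac\alpha2S_{\tau-1}+(\tau-1)\alpha^2\Big)\le\frac5{3\tau}.$$

**The lower bound in Part 1.** Use the population of Appendix C.3, and apply (8) with $t=\tau$ and $c=n+1$. We have $\|g_{n+1}^{\le e}\|^2\le1/(n-e+1)$. At most $3n$ rounds follow the last block, and each of their clients contributes at most one to the information. By (9),
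$$I_\tau(g_{n+1})\le\pi^2n+2nB\mathcal H_n+2B+3nB\le17nB\mathcal H_n .$$
The error is therefore at least $(\mathcal H_{n+1}-1)^2/(68\tau B\mathcal H_n)=\Omega(\log\tau/(\tau B))$, for every $k$. ∎

### D.2 Proof of Corollary 5.2

Bounding each maximum by a sum and using (10) gives the claim about $\mathbb E\hat V$.

Let $M=\hat L-L(w_\tau)$ and $v_0=\frac34\,2^{-J}/B$. Since $2^{J+1}\le\tau+1$, we have $v_0\ge1/(\tau B)$. Each score lies in $[0,1]$. Each difference of scores is bounded in absolute value by the corresponding maximum in $\hat V$, which is known before its round. Applying Hoeffding's lemma to one client at a time gives
$$\mathbb E\exp\big(\lambda M-\lambda^2(\hat V-v_0)/2\big)\le1\qquad\text{for all }\lambda\in\mathbb R.$$
We finish by the standard method of mixtures. Integrating over $\lambda\sim\mathcal N(0,1/v_0)$ gives $\mathbb E\big[(v_0/\hat V)^{1/2}\exp(M^2/(2\hat V))\big]\le1$, and Markov's inequality yields the interval. ∎

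## E Proof of Theorem 5.3

**Upper bounds.** By smoothness, the gradient at local step $l$ differs from its value at $w_t$ by at most $(l-1)\eta/m$. Therefore
$$w_{t+1}-w_t=-\eta\big(\nabla F(w_t)+\zeta_t+b_t\big),$$
where $\zeta_t$ is a martingale difference with $\mathbb E\|\zeta_t\|^2\le1$, and $\|b_t\|\le\eta/2$. Since also $\|w_{t+1}-w_t\|\le\eta$ and $\|\nabla F\|\le1$,
$$\mathbb EF(w_{t+1})\le\mathbb EF(w_t)-\eta\,\mathbb E\|\nabla F(w_t)\|^2+\eta^2 .$$
It follows that $\sum_t\mathbb E\|\nabla F(w_t)\|^2\le2\sqrt\tau$. Bounding the three parts of an $h$-round displacement separately gives
$$\mathcal D(h)\le3\eta^2\big(2h^2\sqrt\tau+\tau h+\tau h^2\eta^2/4\big)\le3h+7h^2/\sqrt\tau .$$

For $k=1$, take $H=\sqrt\tau$ in Proposition 2.1. The sum there is $O(\sum_h\gamma^h(1+h/H)^2)=O(H)$, so the error is $O(\tau^{-1/2})$.

For $k\ge2$, run `LagVal` with $J=\lfloor\frac34\log_2\tau\rfloor$ and $p_j=1/(2(J-j)^2)$. These probabilities sum to less than one, so each client needs at most one lag. By Theorem 3.1,
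$$\bar{\mathbf E}_\tau=O\Big(\frac1B\Big(2^{-J}+\frac{\log^3\tau}\tau+\frac{2^J}{\tau^{3/2}}\Big)\Big)=O\Big(\frac1{B\tau^{3/4}}\Big).$$

**Lower bounds.** Let $d=m=1$, $w_1=0$ and $\nu=\frac12\tau^{-1/4}$. Give every client the training loss with derivative
$$f'(w)=-\min\{\nu,\ (\tau^{1/4}+\nu-w)_+\}.$$
It satisfies (S), since $f(0)-\inf f=\frac12+\frac{\nu^2}2$. The path is $w_t=(t-1)\rho$ with $\rho=\frac12\tau^{-3/4}$.

For $h\le\tau^{3/4}$, let $T_a(w)=(h\rho-|w-w_{c_a}|)_+$. These tents have disjoint supports, unit slopes and height at most $1/2$. We apply Lemma A.1 with $\psi_a=\epsilon T_a$, so that $\beta=\epsilon h\rho$. Below, the $\xi_a$ are independent standard Gaussians and $\epsilon\le1/2$, so (V) holds in both cases.

For $k=1$, let $\ell(w;z)=\sum_a\epsilon\sigma_aT_a(w)+\xi_0/2$ and $h=\lfloor\sqrt\tau\rfloor$. Then $\sum_a\mathrm{KL}_a\le8\beta^2\le2\epsilon^2/h$. The lemma applies with $\epsilon=1/(6\sqrt B)$, and $\beta^2=\Omega(\tau^{-1/2}/B)$.

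For $k\ge2$, let $\ell(w;z)=\sum_a(\epsilon\sigma_a+\xi_a/2)T_a(w)$ and $h=\lfloor\tau^{3/4}\rfloor$. A reply depends on at most $k$ of the coefficients, so $\sum_a\mathrm{KL}_a\le8k\epsilon^2$. The lemma applies with $\epsilon^2=1/(128khB)$, and $\beta^2=\Omega(\tau^{-3/4}/(kB))$. ∎
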